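\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A short proof for generalized urn models]
{A short proof of the Berry--Esseen bound and the Edgeworth expansions in generalized urn models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract. In a generalized urn model the frequencies are distributed as independent integer-valued random variables conditioned on their total. Mirakhmedov (2026) gave a Berry--Esseen bound and integral and local Edgeworth expansions for a series of functions of the frequencies of several independent models. He assumed that the relevant moments are finite and that each total is conditioned to equal its mean. We give a short and complete proof of these theorems under the same assumptions, with remainder terms no larger than the original ones. As in that paper, the remainders of the expansions contain an integral of the characteristic function of the statistic, and the local expansion concerns lattice statistics. One argument covers expansions of all orders. It rests on reading $\sum_m(1-|\psi_m|^2)$, where the $\psi_m$ are the characteristic functions of the independent summands, as a squared Hilbert norm.

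\bigskip
{\footnotesize
\noindent\textbf{Keywords: urn models, conditional distribution, Bartlett's formula, Berry--Esseen bound, Edgeworth expansion, local limit theorem.}

\medskip
\noindent\textbf{AMS Subject Classification: 60F05, 62G20.}}

\section{INTRODUCTION}

The frequencies in a sample drawn with replacement behave as independent Poisson random variables (r.v.s) with a prescribed total. Sampling without replacement, random forests and random permutations have similar descriptions, with other distributions in place of the Poisson one. The \emph{generalized urn model} (GUM) takes this property as its definition.

We consider $s\ge1$ independent GUMs. Let $\xi_{l,m}$, $l=1,\dots,s$, $m\ge1$, be independent non-negative integer-valued r.v.s, and put $\zeta_l=\sum_m\xi_{l,m}$. Let $n_1,\dots,n_s$ be integers with $\mathbf P\{\zeta_l=n_l\}>0$. The joint distribution of the frequencies $\eta_{l,m}$ is that of the $\xi_{l,m}$ given $\zeta_1=n_1,\dots,\zeta_s=n_s$. The statistic under study is
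\[
R=\sum_{m=1}^\infty f_m(\eta_{1,m},\dots,\eta_{s,m}).
\]
The real functions $f_m$ may be random, in which case they are independent of each other and of their arguments. A model with $N$ cells is obtained by taking $\xi_{l,m}=0$ and $f_m=0$ for $m>N$.

The usual approach to $R$ is the formula of Bartlett (1938), which writes its characteristic function (ch.f.) as a ratio of integrals of an unconditional joint ch.f. $\Psi$; see Holst (1979) and Janson (2001). In this way Quine and Robinson (1982) obtained a Berry--Esseen bound for the number of empty cells. Klein et al.\ (2019) treated identically distributed summands, taking the decay of the joint ch.f. as a hypothesis. Mirakhmedov et al.\ (2014) gave expansions of any order for $s=1$ and $N<\infty$. Their Berry--Esseen bound contains, in the notation of Section 3, an additional term of the form $\min(B_1,\sqrt N)/M$, which also shortens the interval on which they expand the ch.f. The main results of Mirakhmedov (2026), Theorems 3.1--3.4, dispense with this term and allow any $s$ and infinitely many cells.

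The purpose of this paper is a simpler proof of those four theorems. The original argument estimates $\Psi$ and its derivative by separate explicit computations for the three-term expansion. It then divides Bartlett's integral into four parts, distinguishes two ranges of the remaining variable, and sums over subsets of $\{1,\dots,s\}$. Several calculations are omitted, and one step needs repair (Remark \ref{r2}).

We keep Bartlett's formula, but take all bounds on the size of $\Psi=\prod\psi_m$ from the single function $D=(\sum(1-|\psi_m|^2))^{1/2}$. Since $D$ is the norm of a vector in a Hilbert space, the Cauchy--Schwarz inequality bounds the derivative of $\Psi$, and the triangle inequality removes the functions $f_m$ from the distant part of the integral. One pointwise inequality, \eqref{point} below, then serves for all the theorems and all orders. Apart from elementary facts, only Esseen's smoothing inequality is quoted.

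The devices have classical origins. Subadditivity of sums like $D$ underlies the method of Hal\'asz (1977). Majorizing a product of ch.f.s by a compound Poisson ch.f. is standard in the theory of concentration functions; see Esseen (1968). The expansion near the origin (Lemma \ref{taylor}) is well known; see Bhattacharya and Ranga Rao (1976, Chapter 2). We include its proof.

Section 2 constructs the expansion, Section 3 states the theorems, Section 4 proves them, and Section 5 gives an illustration. The Euler--Maclaurin corollary (Theorem 3.5) and the other applications in Mirakhmedov (2026) are not considered here.

The standing assumptions are those of the theorems being reproved. We suppose that
\[
E\zeta_l=n_l,\qquad l=1,\dots,s,
\]
that the moments which appear are finite, and that the numerical series converge absolutely and the random series almost surely. The normalizing constants $B_l$ and $\sigma$ below are positive. An integer $d\ge3$ is fixed, and $c,C$ denote positive constants depending only on $s$ and $d$. We write $X^*=X-X'$, where $X'$ is an independent copy of $X$.

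\section{CONSTRUCTION OF THE ASYMPTOTIC EXPANSION}

Write $\xi_m=(\xi_{1,m},\dots,\xi_{s,m})$ and set
\[
B_l^2=\sum_m\var\xi_{l,m},\qquad \Lambda=\sum_mEf_m(\xi_m),\qquad
\gamma_l=B_l^{-2}\sum_m\cov(f_m(\xi_m),\xi_{l,m}),
\]
\[
g_m=f_m(\xi_m)-Ef_m(\xi_m)-\sum_{l}\gamma_l(\xi_{l,m}-E\xi_{l,m}),\qquad \sigma^2=\sum_mEg_m^2,
\]
\[
\tilde g_m=g_m/\sigma,\qquad \tilde\xi_{l,m}=(\xi_{l,m}-E\xi_{l,m})/B_l,\qquad
X_m=(\tilde g_m,\tilde\xi_{1,m},\dots,\tilde\xi_{s,m}).
\]
The vectors $X_m$ are independent and centred. By the choice of the $\gamma_l$, their sum $S=(S_0,\dots,S_s)$ has unit covariance matrix. For $v=(t,\tau)\in\mathbb R\times\mathbb R^s$ put
\[
\psi_m(v)=Ee^{i\langle v,X_m\rangle},\qquad \Psi(v)=\prod_m\psi_m(v),\qquad
\Theta(t)=(2\pi)^{-s/2}\int_A\Psi(t,\tau)\,d\tau,
\]
where $A=\prod_l[-\pi B_l,\pi B_l]$.

\begin{lemma}[Bartlett's formula]\label{bartlett}
The ch.f. $\varphi$ of $(R-\Lambda)/\sigma$ is $\varphi(t)=\Theta(t)/\Theta(0)$.
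\end{lemma}

\begin{proof}
If $Z=(Z_0,\dots,Z_s)$ is a random vector such that $B_1Z_1,\dots,B_sZ_s$ are integers, then by Fubini's theorem
\begin{equation}\label{orth}
\int_AEe^{i\langle v,Z\rangle}\,d\tau=\operatorname{vol}(A)\,E\big[e^{itZ_0}I\{Z_1=\dots=Z_s=0\}\big].
\end{equation}
Take $Z=S$. Here $B_lS_l=\zeta_l-n_l$, and when these all vanish, $\sigma S_0=\sum_m f_m(\xi_m)-\Lambda$.
\end{proof}

The expansion is obtained by carrying out the operations in this formula on formal series.

\smallskip
Step 1. Let $\kappa_k(v)$ be the sum over $m$ of the terms of degree $k$ in the Taylor expansion of $\log\psi_m$ at $0$. Define polynomials $P_k$ and $P$ by
\[
\exp\Big\{\sum_{k=3}^{d-1}\kappa_k(v)z^{k-2}\Big\}=\sum_{k\ge0}P_k(v)z^k,\qquad P=P_0+\dots+P_{d-3}.
\]

Step 2. Integrate out $\tau$, putting
\[
G_k(t)=(2\pi)^{-s/2}\int_{\mathbb R^s}P_k(t,\tau)e^{-\|\tau\|^2/2}d\tau,\qquad
V(t)=e^{-t^2/2}\sum_{k=0}^{d-3}G_k(t).
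\]

Step 3. Divide $\sum G_k(t)z^k$ by $\sum G_k(0)z^k$. Since $G_0=1$, the coefficients $W_k$ of the quotient are determined by
\begin{equation}\label{quot}
G_k(t)=\sum_{j=0}^kG_j(0)W_{k-j}(t).
\end{equation}
They are polynomials in $it$ with real coefficients, $W_0=1$, and $W_k(0)=0$ for $k\ge1$. Set
\[
w(t)=e^{-t^2/2}\sum_{k=0}^{d-3}W_k(t)=\int_{-\infty}^\infty e^{itu}\,d\mathbb W^{(d)}(u).
\]
The function $\mathbb W^{(d)}$ is obtained from $w$ by replacing each $(it)^je^{-t^2/2}$ with $(-1)^j\Phi^{(j)}(u)$, where $\Phi$ is the standard normal distribution function. Thus $\mathbb W^{(3)}=\Phi$ and
\begin{equation}\label{W4}
\mathbb W^{(4)}(u)=\Phi(u)+\Phi'(u)\Big[\frac{1-u^2}{6}\sum_mE\tilde g_m^3+\frac12\sum_{l,m}E\tilde g_m\tilde\xi_{l,m}^2\Big].
\end{equation}

This formal quotient is the expansion constructed in Section 2 of Mirakhmedov (2026). Some of the explicit formulas printed there contain slips. For example, formula (14) of that paper has $1/3$ where the construction gives the $1/2$ of \eqref{W4}, in agreement with formula (4.1) of Mirakhmedov et al.\ (2014).

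\section{THE GENERAL RESULTS}

In addition to the notation of Section 2, let
\[
\beta_k=\sum_mE|\tilde g_m|^k,\qquad \varrho_{k,l}=\sum_mE|\tilde\xi_{l,m}|^k,\qquad L_k=\beta_k+\sum_{l=1}^s\varrho_{k,l},
\]
\[
T_0=\frac1{2(s+1)^2\beta_3},\qquad T_l=\frac1{2s(s+1)^2B_l\varrho_{3,l}},\quad l=1,\dots,s,
\]
\[
M_l=\inf_{T_l\le u\le\pi}\sum_m\big(1-|Ee^{iu\xi_{l,m}}|^2\big),\qquad M=\min_{1\le l\le s}M_l,
\]
\[
\T=\min\Big(T_0,\sqrt{M/(6s)}\Big),\qquad \rho_k=L_k+\sum_{l=1}^sB_le^{-M_l/(4s)}.
\]
The range in the definition of $M_l$ is never empty; see \eqref{lat}. Finally, put
\[
\chi(a,b)=I\{a<b\}\int_a^b\frac{|\varphi(t)|}{t}\,dt,\qquad \bar\chi(a,b)=I\{a<b\}\int_a^b|\varphi(t)|\,dt,
\]
\[
\Delta^{(d)}=\sup_u\big|\mathbf P\{R<u\sigma+\Lambda\}-\mathbb W^{(d)}(u)\big|.
\]
The standing assumptions of Section 1, in particular $E\zeta_l=n_l$, apply to all four theorems.

\begin{theorem}\label{t1}
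Suppose that along a sequence of models, with $s$ fixed, $\beta_3\to0$, $M\to\infty$ and $\ln B_l=o(M_l)$ for $l=1,\dots,s$. Then $(R-\Lambda)/\sigma$ converges in distribution to the standard normal law.
\end{theorem}

\begin{theorem}\label{t2}
There is a constant $C=C(s)$ such that
\[
\Delta^{(3)}\le C\big(\rho_3+M^{-1/2}\big).
\]
\end{theorem}

\begin{theorem}\label{t3}
For every integer $d\ge3$ there is a constant $C=C(s,d)$ such that, if $L_d<\infty$, then
\[
\Delta^{(d)}\le C\rho_d+\chi(\T,\beta_d^{-1}).
\]
\end{theorem}

\begin{theorem}\label{t4}
Let $R$ take values in $a+h\mathbb Z$, $h>0$. For every integer $d\ge3$ there is a constant $C=C(s,d)$ such that, if $L_d<\infty$, then
\[
\sup_{z\in a+h\mathbb Z}\Big|\frac\sigma h\mathbf P\{R=z\}-(\mathbb W^{(d)})'\Big(\frac{z-\Lambda}\sigma\Big)\Big|\le C\rho_d+\bar\chi(\T,\pi\sigma/h).
\]
\end{theorem}

\begin{remark}
These statements contain Theorems 3.1--3.4 of Mirakhmedov (2026), with the same cut-off $\T$ and the same coefficient $1$ in front of $\chi$ and $\bar\chi$. The expansions are stated there for $d=4,5$, with a comment that higher orders are possible by a more involved proof. Our $\rho_d$ has $M_l$ in the exponent in place of $M$, so it is no larger than the original. Conditions (i) and (ii) of Theorem 3.1 there are misprinted and should read $\beta_3\to0$ and $\varrho_{3,l}\to0$. By \eqref{lat}, the second already follows from $M\to\infty$.
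\end{remark}

\begin{remark}\label{r2}
Inequality (34) of that paper is derived by multiplying bounds of the form $|\psi_m|^2\le2\exp\{\cdots\}$ over all $m$, but the factor $2$ is counted only once. Parts (iii) and (iv) of Lemma \ref{D} replace this step.
\end{remark}

\section{PROOFS OF THE GENERAL RESULTS}

Write $L=L_d$ and $\eps=L^{1/(d-2)}$. Since $\beta_2=\varrho_{2,l}=1$, H\"older's inequality gives
\begin{equation}\label{mom}
\beta_k\le\eps^{k-2},\qquad\varrho_{k,l}\le\eps^{k-2},\qquad \sum_mE\|X_m\|^k\le C\eps^{k-2},\qquad 2\le k\le d.
\end{equation}
Hence, for $k\le d-3$, the coefficients of $\kappa_{k+2}$, $P_k$, $G_k$ and $W_k$ are at most $C\eps^k$ in modulus.

A centred r.v. $X$ satisfies
\begin{equation}\label{sym}
E|X^*|^3\le E\big[(X-X')^2(|X|+|X'|)\big]=2E|X|^3+2EX^2E|X|\le4E|X|^3.
\end{equation}
As the $\xi_{l,m}^*$ are integers, it follows that $2B_l^2=\sum_mE|\xi^*_{l,m}|^2\le\sum_mE|\xi^*_{l,m}|^3\le4B_l^3\varrho_{3,l}$. Together with $1-|Ee^{iuX}|^2\le u^2\var X$ this yields, for $l=1,\dots,s$,
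\begin{equation}\label{lat}
B_l\varrho_{3,l}\ge1/2,\qquad T_l<\pi,\qquad M_l\le B_l^2T_l^2\le\varrho_{3,l}^{-2}.
\end{equation}

To handle a function and its derivative together we write $|F|_1=|F|+|\partial_tF|$, so that $|FG|_1\le|F|_1|G|_1$. Set
\[
D(v)=\Big(\sum_m\big(1-|\psi_m(v)|^2\big)\Big)^{1/2},\qquad A_0=\prod_{l=1}^s[-B_lT_l,B_lT_l]\subset A.
\]

\begin{lemma}\label{D}
The following inequalities hold.
\begin{enumerate}
\item[(i)] $|\Psi|_1\le2(1+D)e^{-D^2/2}$ for all $v$.
\item[(ii)] $D^2(v)\ge\|v\|^2/3$ if $|t|\le2T_0$ and $\tau\in A_0$.
\item[(iii)] $D(v)\ge\sqrt M-|t|$ if $\tau\in A\setminus A_0$.
\item[(iv)] $\int_Ae^{-D^2(t,\tau)/4}d\tau\le C(1+\rho_d)^s$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y_m(v)=e^{i\langle v,X_m\rangle}-\psi_m(v)$. Then $D^2(v)=\sum_mE|Y_m(v)|^2$, so $D(v)$ is the norm of the sequence $(Y_m(v))$ in $\ell^2(L^2)$.

(i) Since $E\tilde g_m=0$, we have $\partial_t\psi_m=iE\tilde g_mY_m$, and the Cauchy--Schwarz inequality gives $\sum_m|\partial_t\psi_m|\le D$. From $x\le e^{(x^2-1)/2}$ we get $|\Psi|\le e^{-D^2/2}$ and $\prod_{k\ne m}|\psi_k|\le e^{(1-D^2)/2}$. It remains to use
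\[
\partial_t\Psi=iES_0e^{i\langle v,S\rangle}=\sum_m\partial_t\psi_m\prod_{k\ne m}\psi_k .
\]

(ii) By $1-\cos x\ge x^2/2-|x|^3/6$ and \eqref{sym},
\begin{align*}
D^2(v)&=\sum_mE\big(1-\cos\langle v,X_m^*\rangle\big)\\
&\ge\|v\|^2-\frac23(s+1)^2\Big(|t|^3\beta_3+\sum_l|\tau_l|^3\varrho_{3,l}\Big)\ge\frac{\|v\|^2}3 .
\end{align*}

(iii) Centring does not increase a second moment, so
\[
\sum_mE|Y_m(t,\tau)-Y_m(0,\tau)|^2\le\sum_mE|e^{it\tilde g_m}-1|^2\le t^2 .
\]
By the triangle inequality, $D(t,\tau)\ge D(0,\tau)-|t|$. Let $e_l$ be the $l$th unit vector of $\mathbb R^s$. Independence gives $\psi_m(0,\tau)=\prod_l\psi_m(0,\tau_le_l)$, whence
\begin{equation}\label{coord}
D(0,\tau)\ge\max_lD(0,\tau_le_l).
\end{equation}
For $\tau\in A\setminus A_0$ the right side is at least $\sqrt M$.

(iv) For each $m$ take a Poisson number, with mean $1/4$, of copies of $X_m^*$, everything being independent. The sum $Z$ of all these vectors converges in $L^2$ and has ch.f. $e^{-D^2/4}$, and $B_1Z_1,\dots,B_sZ_s$ are integers. By \eqref{orth}, the integral in (iv) is therefore largest at $t=0$. For $\tau\in A$, \eqref{coord} and (ii) give $D^2(0,\tau)\ge s^{-1}\sum_l\min(\tau_l^2/3,M_l)$. So the integral is at most $\prod_l(C+2\pi B_le^{-M_l/(4s)})$.
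\end{proof}

In the next three lemmas we assume that
\begin{equation}\label{reg}
\eps\le c_0,\qquad \T\ge1/c_0,\qquad \rho_d\le\T,
\end{equation}
where $c_0=c_0(s,d)\in(0,1)$ is sufficiently small. In particular, $M\ge\T^2$ is large. The constants in these lemmas do not depend on $c_0$. The case where \eqref{reg} fails is treated at the end of the section.

\begin{lemma}\label{taylor}
Assume \eqref{reg}. In the ball $\|v\|<\eps^{-1/4}$,
\[
\big|\Psi-Pe^{-\|v\|^2/2}\big|_1\le CLe^{-\|v\|^2/8}.
\]
\end{lemma}

\begin{proof}
In the ball, $|\psi_m-1|\le\|v\|^2(E\|X_m\|^3)^{2/3}\le C\eps^{1/6}\le1/2$. A partial derivative of $\log\psi_m$ of order $d$ is a fixed linear combination of products $\psi_m^{-j}\partial^{\alpha_1}\psi_m\cdots\partial^{\alpha_j}\psi_m$ with $|\alpha_1|+\dots+|\alpha_j|=d$. By Lyapunov's inequality it is bounded by $CE\|X_m\|^d$. Applying Taylor's formula to $\log\psi_m$ and $\partial_t\log\psi_m$, and summing over $m$, we obtain
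\[
\Psi=e^{-\|v\|^2/2}e^H,\qquad H=\sum_{k=3}^{d-1}\kappa_k+r,\qquad |r|\le CL\|v\|^d,\quad|\partial_tr|\le CL\|v\|^{d-1}.
\]
Here $|H|\le C$, because $\eps^{k-2}\|v\|^k\le1$ for $k\ge3$. Write
\[
e^H=\sum_{j=0}^{d-3}\frac{H^j}{j!}+H^{d-2}q(H),
\]
where $q$ is an entire function depending only on $d$.

Say that $F$ has order $j$ if $|F|_1\le C\eps^j(1+\|v\|)^C$ in the ball. Orders add under multiplication, and $\kappa_k$, $r$, $H$, $q(H)$ have orders $k-2$, $d-2$, $1$, $0$ respectively. On multiplying out the sum over $j$, the products of the $\kappa_k$ whose orders total at most $d-3$ make up exactly $P$. Hence $e^H-P$ has order $d-2$, and the lemma follows.
\end{proof}

We shall work up to the point
\[
U=\min\Big(T_0,\frac5{12}\sqrt M\Big).
\]
Since $5/12>1/\sqrt6$, we have $U\ge\T$.

\begin{lemma}\label{main}
Assume \eqref{reg}. For $|t|\le2U$,
\[
|\varphi-w|_1\le C\mathcal E(t),\qquad\text{where}\quad \mathcal E(t)=Le^{-t^2/8}+M^se^{-(\sqrt M-|t|)^2/4}.
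\]
\end{lemma}

\begin{proof}
We claim that for $|t|\le2U$ and all $\tau\in\mathbb R^s$,
\begin{equation}\label{point}
\big|\Psi I\{\tau\in A\}-Pe^{-\|v\|^2/2}\big|_1\le CLe^{-\|v\|^2/8}+|\Psi|_1I\{\tau\in A\setminus A_0\}.
\end{equation}
For $\|v\|<\eps^{-1/4}$ this is Lemma \ref{taylor}, since $\pi B_l\ge1/\eps$ by \eqref{mom} and \eqref{lat}, so that $\tau\in A$. For other $v$ we have $1\le L\|v\|^{4(d-2)}$. It then suffices to note that $|Pe^{-\|v\|^2/2}|_1$ and, by Lemma \ref{D}(i),(ii), $|\Psi|_1I\{\tau\in A_0\}$ are both at most $Ce^{-\|v\|^2/7}$.

Put $y=\sqrt M-|t|\ge\sqrt M/6\ge1$. The function $(1+x)e^{-x^2/4}$ decreases for $x\ge1$, so Lemma \ref{D}(i),(iii) gives
\[
|\Psi|_1\le2(1+y)e^{-y^2/4}e^{-D^2/4},\qquad \tau\in A\setminus A_0 .
\]
Now integrate \eqref{point} over $\tau$, using Lemma \ref{D}(iv) and $\rho_d\le\sqrt M$. For $\delta=\Theta-V$ this gives $|\delta|_1\le C\mathcal E(t)$. In particular, $\Theta(0)\ge1-C\eps-C\mathcal E(0)\ge1/2$.

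By Lemma \ref{bartlett},
\[
\Theta(0)(\varphi-w)=\delta-\delta(0)w+\big(V-V(0)w\big).
\]
Here $|\delta(0)w|_1\le C\mathcal E(0)e^{-t^2/8}\le C\mathcal E(t)$. By \eqref{quot}, $V-V(0)w$ is the sum of $-e^{-t^2/2}G_j(0)W_k(t)$ over $j,k\le d-3$ with $j+k\ge d-2$. Hence $|V-V(0)w|_1\le CLe^{-t^2/8}$.
\end{proof}

All the theorems will be deduced from bounds on
\[
J=\int_0^U|\varphi-w|\Big(1+\frac1t\Big)dt+\int_U^\infty|w|\,dt .
\]

\begin{lemma}\label{J}
Assume \eqref{reg}. Then
\[
\text{\rm(i)}\ \ J\le C\big(L+e^{-0.085M}\big),\qquad\quad
\text{\rm(ii)}\ \ J\le CL+\chi\big(\T,\min(U,\beta_d^{-1})\big).
\]
\end{lemma}

\begin{proof}
(i) On $[0,U]$ we have $(\sqrt M-t)^2/4\ge49M/576$. On $[0,1]$ we have $|\varphi-w|\le t\sup_{[0,1]}|\varphi-w|_1$, because $\varphi(0)=w(0)$. By Lemma \ref{main}, the first integral in $J$ is therefore at most $C(L+M^{s+1}e^{-49M/576})$. The second is at most
\[
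Ce^{-0.49U^2}\le C\big(\beta_3^{d-2}+e^{-49M/576}\big).
\]
It remains to note that $\beta_3^{d-2}\le L$ and $49/576>0.085$.

(ii) By (i) we may suppose that $L<e^{-0.085M}$. Then $J\le Ce^{-0.085M}$, and $\beta_3,\beta_d\le\eps\le e^{-cM}$. As $M$ is large, it follows that $\min(U,\beta_d^{-1})=\frac5{12}\sqrt M\ge\T+1$, and that $|w(t)|\ge\frac12e^{-t^2/2}$ for $0\le t\le\sqrt M$. Since $\T^2/2\le M/12$ and $1/12<0.084$,
\[
\int_{\T}^{\T+1}\frac{|w|}t\,dt\ge\frac{e^{-(\T+1)^2/2}}{2(\T+1)}\ge e^{-0.084M}\ge2J .
\]
Replacing $w$ by $\varphi$ changes this integral by at most $J$. Hence $\chi(\T,\T+1)\ge J$.
\end{proof}

\noindent\textbf{Proof of Theorems \ref{t2} and \ref{t3} under \eqref{reg}.}
We use Esseen's smoothing inequality in the following form (Petrov, 1975, Chapter V, Theorem 2). Let $F$ be a distribution function, and let $G$ be a real differentiable function of bounded variation with $G(-\infty)=0$ and $G(\infty)=1$. Let $\hat F,\hat G$ be their Fourier--Stieltjes transforms. Then for every $b>0$, with an absolute constant $C$,
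\[
\sup|F-G|\le\int_0^b\frac{|\hat F(t)-\hat G(t)|}t\,dt+\frac Cb\sup|G'| .
\]
Since $U\ge1$, for $b\ge U$ this gives
\[
\Delta^{(d)}\le J+\chi(U,b)+C/b .
\]
Theorem \ref{t2} follows from Lemma \ref{J}(i) with $d=3$ and $b=U$. Theorem \ref{t3} follows from Lemma \ref{J}(ii) with $b=\max(U,\beta_d^{-1})$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t4} under \eqref{reg}.}
Put $b=\pi\sigma/h$ and $u=(z-\Lambda)/\sigma$. By Fourier inversion,
\begin{equation}\label{inv}
p:=\frac\sigma h\mathbf P\{R=z\}=\frac1{2\pi}\int_{-b}^be^{-itu}\varphi\,dt,\qquad
(\mathbb W^{(d)})'(u)=\frac1{2\pi}\int_{-\infty}^\infty e^{-itu}w\,dt .
\end{equation}
We have $b\ge U$. Otherwise some integer multiple $t$ of $2b$ would lie in $[U,2U]$, and Lemma \ref{main} would give $1=|\varphi(t)|\le|w(t)|+C(L+M^se^{-M/144})<1$. Therefore, by Lemma \ref{J}(ii) and $\T\ge1$,
\[
|p-(\mathbb W^{(d)})'(u)|\le J+\bar\chi(U,b)\le CL+\bar\chi(\T,b),
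\]
as required. \qed

\medskip
\noindent\textbf{The case where \eqref{reg} fails.}
By \eqref{mom} and \eqref{lat}, $\beta_3\le\eps$ and $e^{-M_l/(4s)}\le\rho_d/B_l\le2\eps\rho_d$. So \eqref{reg} holds whenever $\rho_d$ is small enough, and in the present case $\rho_d\ge c$. Consequently $\rho_3$, $\sup|\mathbb W^{(d)}|$ and $\sup|(\mathbb W^{(d)})'|$ are all at most $C\rho_d$. This proves Theorems \ref{t2} and \ref{t3}, and reduces Theorem \ref{t4} to the bound
\[
p\le C\rho_d+\bar\chi(\T,b).
\]
If \eqref{reg} holds with $3$ in place of $d$, this bound follows from the case of Theorem \ref{t4} already proved. If it does not, then $\T\le C+\rho_3\le C\rho_d$, because $\T L_3\le s+1$ by \eqref{lat}. The bound then follows from $p\le\T+\bar\chi(\T,b)$, which is immediate from \eqref{inv}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t1}.}
We have $\varrho_{3,l}\le M^{-1/2}\to0$ by \eqref{lat}, and $B_le^{-M_l/(4s)}\to0$ by hypothesis. Thus the bound of Theorem \ref{t2} tends to zero. \qed

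\section{AN APPLICATION}

We illustrate Theorem \ref{t2} with the multinomial occupancy model. For $l=1,\dots,s$, let $n_l$ particles of type $l$ fall independently into cells $1,2,\dots$ with probabilities $p_{l,1},p_{l,2},\dots$. Then $\xi_{l,m}$ is Poisson with mean $n_lp_{l,m}$, and $B_l^2=n_l$. With $a_l=n_l^{-1}+\sum_mp_{l,m}^2$ we have $\varrho_{3,l}^2\le\varrho_{4,l}\le3a_l$. Hence there is $c_1=c_1(s)\in(0,1]$ such that for $T_l\le u\le\pi$,
\[
|Ee^{iu\xi_{l,m}}|^2=\exp\{-4n_lp_{l,m}\sin^2(u/2)\}\le\exp\{-c_1p_{l,m}/a_l\}.
\]
The inequality $1-e^{-x}\ge x-x^2/2$ now gives $M_l\ge c_1/(2a_l)$. If $a_l\ln n_l\le c_1/(8s)$ for every $l$, then $B_le^{-M_l/(4s)}\le n_l^{-1/2}$, and so
\[
\Delta^{(3)}\le C\Big(\beta_3+\sum_{l=1}^s\sqrt{a_l}\Big).
\]
This is the bound of Theorem 5.2 of Mirakhmedov (2026), obtained by essentially his calculation and under a condition of the same kind. No relation among $n_1,\dots,n_s$ is needed, because $\rho_3$ pairs each $B_l$ with its own $M_l$.

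\end{document}
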